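# Sharp convergence rates for consecutive level spacings in the chiral Gaussian unitary ensemble: from the edges to the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacing between the $k$th and $(k+1)$st eigenvalue of the chiral Gaussian unitary ensemble is known as a $k$-fold integral. Numerically it approaches the bulk spacing distribution $p(s)$ very quickly as $k$ grows, but the rate was left open. We determine this rate and the leading correction. At the hard edge, with $\nu$ zero modes and $N_{\rm f}$ flavours whose numbers and rescaled masses are fixed, we prove an expansion to all orders. At unit mean the leading correction is $-(s^2p)''/(16\pi^2\kappa^2)$, where $\kappa=k+(\nu+N_{\rm f})/2$, and the remainder is $O(\kappa^{-4}\log\kappa)$. For $N_{\rm f}=0$ and fixed $\nu$ we also find the leading correction at finite matrix dimension $n$, uniformly when $k$ and $n-k$ are large. It keeps its shape, but changes sign and acquires a logarithm. The exact rate is $n^{-2}\log n$ in the bulk and $k^{-2}\log k$ for the $k$th spacing from the soft edge. All estimates hold for densities, with remainders that decay exponentially in $s$.

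## 1 Introduction

The spacing distribution of neighbouring levels is the most common test for random matrix statistics. For unitary symmetry its bulk limit is the Gaudin–Mehta density $p(s)$, which has unit mean [2]. In applications to the Dirac operator of Quantum Chromodynamics one looks at the lowest levels instead. These follow the chiral Gaussian unitary ensemble ($\chi$GUE) at its hard edge [3], where the correlation kernel is quite different from the sine-kernel.

Akemann, Gorski and Kieburg [1] expressed the $k$th spacing of the $\chi$GUE as a $k$-fold integral over a determinant of size $N_{\rm f}+\nu+k$. They found it to be remarkably close to $p$ already for small $k$. The kernel converges only like $1/k$, but they argued heuristically that the spacing should converge like $1/k^2$, and they posed this as an open problem. At the soft edge they expected the same rate, and studied the spacing by simulation.

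Other exact results near the edges concern a fixed index [4, 5, 6]. In the bulk, Tao [7] proved that a single GUE gap with prescribed index converges to $p$. Such gaps are universal [8], and Zhang [9] compared Wigner and Gaussian gaps at the rate $n^{-1/2+\epsilon}$. For circular ensembles, where the index plays no role, the first correction is a multiple of $n^{-2}(s^2p)''$, see Forrester and Shen [10]. We know of no earlier determination of the sharp rate for a prescribed index.

In this article we solve the problem of [1]. A bar denotes rescaling to unit mean. At the hard edge, for fixed $\nu$, $N_{\rm f}$ and rescaled masses, Theorem 1 gives a complete expansion which starts as

$$\bar p_k(s)=p(s)-\frac{(s^2p(s))''}{16\pi^2\kappa^2}+O\Big(\frac{\log\kappa}{\kappa^4}\Big),\qquad \kappa=k+\frac{\nu+N_{\rm f}}2 .$$

For $N_{\rm f}=0$, fixed $\nu$ and large $k$ and $n-k$, Theorem 2 gives the leading correction at finite $n$. It yields the rate $n^{-2}\log n$ in the bulk. For the $k$th spacing from the soft edge it yields the correction $+\log k\,(s^2p)''/(36\pi^2k^2)$, so there the expected rate fails by a logarithm.

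We extract the index by Fourier inversion from a generating function with a jump. Generating functions of this kind were recently used for individual eigenvalues in [11]. Our Riemann–Hilbert analysis builds on the confluent hypergeometric parametrix of Its and Krasovsky [12], and on the work of Bothner, Its and Prokhorov [13] and Charlier [14] on positive jumps in the Bessel process. We need jumps on the whole unit circle, including $-1$, where that parametrix does not match. We reach this point by moving the position of the gap into the complex plane.

Section 2 puts the kernels into a common form. Section 3 introduces the generating function, and Section 4 determines its asymptotics. Section 5 derives the two theorems, and Section 6 concludes. The Appendix treats the sine-kernel with a jump.

## 2 The Kernels at the Hard and Soft Edge

The $\chi$GUE has the joint density

$$\text{const}\cdot\prod_{i<l}(x_l^2-x_i^2)^2\prod_{i=1}^n x_i^{2\nu+1}e^{-x_i^2}\prod_{f=1}^{N_{\rm f}}(x_i^2+m_f^2),\qquad 0<x_1<\dots<x_n .\tag{2.1}$$

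We fix $\nu\in\mathbb N_0$ and treat three cases together. Case (H) is the limit of the points $2\sqrt n\,x_i$, again called $x_i$, with $\mu_f=2\sqrt n\,m_f>0$ fixed. A vanishing mass would merely shift $\nu$. Cases (L) and (R) are the finite ensemble with $N_{\rm f}=0$, counted from the left and from the right. Each case has a coordinate $y$, a phase $\vartheta$, a large parameter $\varrho$ and a point $y_*$ where counting starts:

| | $y$ | $\vartheta$ | $\varrho$ | $y_*$ |
|---|---|---|---|---|
| (H) | $x^2$ | $\sqrt y$ | $\lvert y\rvert^{1/2}$ | $0$ |
| (L) | $x^2/(4n-x^2)=\tan^2\tau$ | $n(2\tau+\sin2\tau)+\nu\tau$ | $n\lvert y\rvert^{1/2}$ | $0$ |
| (R) | $(4n-x^2)/x^2=\tan^2\tau$ | $n(2\tau-\sin2\tau)+\nu\tau$ | $n\lvert y\rvert^{3/2}$ | $-1$ |

Let $\rho(x)$ be the level density, and $\mathsf n$ the expected number of levels between $y_*$ and a given point. Constants $c,C>0$ never depend on $k$ or $n$. With the Pauli matrices $\sigma_i$ we put

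$$N(y)=y^{-\sigma_3/4}\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad N\sigma_1=\sigma_3N,\qquad N^{-1}N'=-\frac{\sigma_1}{4y}.$$

**Lemma 1.** *In each case the kernel has the form*

$$K(y,y')=\frac{\det(\varphi(y),\varphi(y'))}{2\pi i\,(y-y')},\tag{2.2}$$

*where $\varphi=h_++h_-$ on the support, and $\Psi=(\varphi,\pm h_\pm)$ for $\pm\operatorname{Im}y>0$ has determinant $-1$. The matrix $M=\Psi\sigma_3\Psi^{-1}$ is analytic off the support, and $O(\log|y|)$ at $y_*=0$. There are $\delta>0$ and $\alpha\in\mathbb R$ such that the following holds for large $\varrho$, after analytic continuation. At finite $n$, (i) and (ii) are restricted to $|y|\le2$, $\operatorname{Re}y\ge-4/5$.*

(i) *For $|\arg y|\le\delta$ we have $(h_+,h_-)=N\hat h\,e^{i(\vartheta-\alpha)\sigma_3}$, with $\hat h=I+O(1/\varrho)$ analytic.*

(ii) *For fixed $\delta'>0$ and $\delta'\le\pm\arg y\le\pi+\delta$ we have $N^{-1}MN=\mp\sigma_3+O(1/\varrho)$.*

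(iii) *In case (R), $N^{-1}\varphi=O(e^{-c\varrho})$ on $(-1,0)$ and for $|\arg(-y)|\le\delta$, $|y|\le4/5$.*

*Moreover $\mathsf n=\vartheta/\pi+O(1)$, at finite $n$ for $0<y<2$. In case (H) the density $\rho$ is bounded. At finite $n$ it satisfies $\rho(x)\le C\sqrt n\,[(1-x^2/4n)_+^{1/2}+n^{-1/3}]$.*

*Proof at finite $n$.* Let $\mathbf Y(\lambda)$ be the Fokas–Its–Kitaev matrix of the Laguerre weight $\omega=\lambda^\nu e^{-\lambda}$, $\lambda=x^2$. We take $\Psi$ to be $\mathbf Y\omega^{\sigma_3/2}$ times a constant left factor, and times $\sigma_3$ on the right in case (R). Then (2.2) is the Christoffel–Darboux formula, whose form is preserved by the Möbius map $\lambda\mapsto y$.

We use the steepest descent analysis of Vanlessen [15, Section 3]. After the usual triangular factor in the lens, it represents $\Psi$ in the whole plane as $I+O(1/n)$ times a parametrix. Up to the order and signs of its columns, the outer parametrix is $Ne^{i(\vartheta-\alpha)\sigma_3}$. Here $n(2\tau\pm\sin2\tau)$ comes from the Marchenko–Pastur law and $\nu\tau$ from the Szegő function. Near the edges the parametrix consists of Bessel and Airy functions. Their large argument expansions reproduce the outer one with relative error $O(1/\varrho)$. Conjugation by $N$ turns $O(1/n)$ into $O(n^{-1}|y|^{-1/2})=O(1/\varrho)$. This gives (i)–(iii), since $|\operatorname{Im}\vartheta|\ge c\varrho$ in (ii) and (iii).

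The same representation gives the bound on $\rho$, and $\mathsf n=O(1)$ for bounded $\varrho$. By (i), $d\mathsf n/d\vartheta$ equals $1/\pi$ up to an oscillating term of order $1/\vartheta$ and a remainder $O(\vartheta^{-2})$. Integration by parts gives the claim on $\mathsf n$.

*Proof in case (H).* The Wronskian in $t$ of the functions $\sqrt t\,I_\nu(\mu_ft)$ is

$$W(t)=t^{N_{\rm f}/2}\det\big[\mu_a^{b-1}I_{\nu+b-1}(\mu_at)\big]_{a,b=1}^{N_{\rm f}} .\tag{2.3}$$

Let $\mathcal L=\partial_t^{N_{\rm f}}-(W'/W)\partial_t^{N_{\rm f}-1}+\dots$ be the operator that annihilates them, and $\Pi(y)=\prod_f(y+\mu_f^2)$. For equal masses we take limits. These exist because $W$ divided by the Vandermonde determinant of the $\mu_f^2$ is proportional to the partition function, which does not vanish. For a cylinder function $\mathcal C$ put

$$[\mathcal C]=\sqrt{\frac{\pi}{\Pi(y)}}\binom{1}{i\partial_t}\mathcal L\big(\sqrt t\,\mathcal C(\sqrt y\,t)\big)\Big|_{t=1},\qquad \varphi=[J_\nu],\quad h_\pm=\tfrac12[H_\nu^{(1,2)}].$$

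The massive Bessel-kernel [16] is the Wronskian of the $N_{\rm f}+2$ functions $\sqrt tI_\nu(\mu_ft)$, $\sqrt tJ_\nu(\sqrt yt)$, $\sqrt tJ_\nu(\sqrt{y'}t)$ at $t=1$, divided by $2(y-y')\sqrt{\Pi(y)\Pi(y')}\,W(1)$. By Jacobi's identity for Wronskians this is (2.2).

Put $\omega=y^\nu\Pi(y)$ and $\tilde\Psi=\Psi\omega^{-\sigma_3/2}$. The first column of $\tilde\Psi$ is entire. The second is analytic off $[0,\infty)$ and at most logarithmic at $0$. This gives the claims on $M$. Hankel's expansions [17, §10.17] give (i) for all $|\arg y|\le\pi+\delta$, and hence (ii). They also give a complete series for $\hat h$:

$$\hat h\sim I+\frac{iv_0}{\vartheta}\sigma_3+\dots,\qquad v_0=\frac{4\nu^2-1}8+\frac{W'(1)}{W(1)},\qquad \hat h(-\vartheta)\sim\sigma_1\hat h(\vartheta)\sigma_1 .\tag{2.4}$$

The symmetry holds because the series for $h_\pm$ are in powers of $\pm i/\vartheta$, with the same coefficients. Liouville's theorem gives $\det\Psi=-1$, and (i) shows that $\rho$ is bounded.

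Finally, $\mathcal W=(\tilde\Psi^{-1}\tilde\Psi')_{11}$ has the jump $-2\pi iK(y,y)$. Its integral around a circle centred at $0$ is therefore $2\pi i\,\mathsf n$. On the upper and lower half of a large circle,

$$\mathcal W=\mp i\vartheta'-\frac{\omega'}{2\omega}+O\big(|y|^{-3/2}+|y|^{-1}e^{-2|\operatorname{Im}\vartheta|}\big).$$

Integration gives

$$\mathsf n=\frac\vartheta\pi-\frac{\nu+N_{\rm f}}2+O(1/\vartheta).\qquad\square\tag{2.5}$$

## 3 Level Spacing Distributions and their Generating Function

### 3.1 Localising the position of the gap

We study $x_{k+1}-x_k$. At finite $n$ we use case (L) if $k\le(\frac12+\frac1\pi)n$, and case (R) otherwise. The gap follows the $j$th level in counting order, where $j=n-k$ in case (R) and $j=k$ otherwise. Put $T_0=\pi\kappa$ in case (H) and $T_0=\pi j$ at finite $n$. We assume $T_0$ to be large.

Let $y_T$ and $X(T)$ be the values of $y$ and $x$ at phase $T$. At finite $n$ we have $y_{T_0}\le1$. Let $q_j(T,s)$ be the joint density of the phases of the two levels at $T\mp s/2$. The rescaled spacing is

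$$r=\frac{X(T+s/2)-X(T-s/2)}{X'(T_0)},$$

and we call its density $P(r)$. In case (H), $r=s$. In general, inversion gives

$$s(r,T)=\eta r+O\Big(\frac{\varepsilon r^3}{T_0^2}\Big),\qquad \eta(T)=\frac{X'(T_0)}{X'(T)}=1+O(\varepsilon),\tag{3.1}$$

for complex $T$ with $|T-T_0|<cT_0$. Here $\varepsilon=0$, $(T_0/n)^2$ and $1$ in cases (H), (L) and (R), respectively.

From now on $O_s(\cdot)$ stands for $O(\cdot\,e^{-c|s|})$, and likewise $O_r$. The exponential absorbs polynomial factors, at the cost of lowering $c$.

**Lemma 2.** *Let $\mathcal I=[T_0-T_0^{7/8},T_0+T_0^{7/8}]$, $\Lambda=T_0^{3/4}$ and $\chi(T)=\exp[-((T-T_0)/\Lambda)^{2L'}]$. Given $L$, take the integer $L'$ large enough. Then for $r\le T_0^{1/9}$*

$$P(r)=\int_{\mathcal I}\chi(T)\,q_j(T,s(r,T))\,\partial_rs\,dT+O_r(T_0^{-L}).\tag{3.2}$$

*In case (H) we also have $P(r)=O_r(T_0^{1/2})$ for all $r$.*

*Proof.* Condition on levels at $x$ and $x'$. The remaining levels are determinantal, and their kernel is $K$ minus a positive operator of trace at most two [18]. Their number in an interval is a sum of independent Bernoulli variables [19]. Its mean $\mathsf m$ differs by at most two from the unconditioned one. By Chernoff's bound, such a sum equals $l$ with probability at most $\exp[-(\sqrt l-\sqrt{\mathsf m})^2]$.

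We apply this before $x$ and between $x$ and $x'$, and take the geometric mean. The joint density of the $j$th and $(j+1)$st level is then at most

$$C\rho(x)\rho(x')\exp\Big[-\tfrac12\big(\mathsf n(x')-\mathsf n(x)\big)-\tfrac14\big(\sqrt{\mathsf n(x)}-\sqrt j\big)^2\Big].\tag{3.3}$$

In case (H) this gives the last claim.

By Lemma 1, $\rho(x')|X'(T_0)|\le C(1+\mathsf n(x'))$. We integrate (3.3) using $\rho(x)|dx|=d\mathsf n$. Gaps whose midpoint lies outside $\mathcal I$ then contribute $O(\exp(-cT_0^{3/4}))$. Inside $\mathcal I$ we have $q_j=O_r(e^{-c(T-T_0)^2/T_0})$. Hence inserting $\chi$ costs $O_r(T_0^{(1-L')/2})$. $\square$

### 3.2 The generating function

For $w=e^{2\pi i\xi}$ define

$$G(T,s,\xi)=\sum_{l\ge1}w^lq_l(T,s),\qquad\text{so that}\qquad q_j=\int_{-1/2}^{1/2}e^{-2\pi i\xi j}\,G\,d\xi .\tag{3.4}$$

Let $\Sigma$ be the contour from $y_*$ to $y_T$, and put

$$D(T)=\det\big(1+(w-1)1_\Sigma K\big),\qquad K^w=K\big(1+(w-1)1_\Sigma K\big)^{-1}.$$

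Near $y_T$ we write kernels in the variable $u=\vartheta-T$, including the Jacobian. For a kernel $B$ on the segment $[-s/2,s/2]$ let

$$\mathcal J_s[B]=\sum_{m\ge0}\frac{(-1)^m}{m!}\int\det[B(u_a,u_b)]_{a,b=-1}^{m}\,du_1\cdots du_m,\qquad u_{-1}=-\frac s2,\ u_0=\frac s2 .$$

For the sine-kernel $S(u,v)=\sin(u-v)/\pi(u-v)$ this is $P_0(s)=\pi^{-2}p(s/\pi)$.

Give weight $w$ to each level before a gap and weight $0$ to each level inside it. The expectation is a Fredholm determinant, and $G$ is minus its mixed derivative in the two end points of the gap. Factoring out $D$ gives

$$G=D\;\mathcal J_s[\hat K],\qquad \frac{d}{dT}\log D=(w-1)K^w(0,0).\tag{3.5}$$

Here $\hat K$ is $K^w$ multiplied by $e^{i\pi\xi}$ for each argument in the left half of the segment.

The Fredholm series show that $G$ and $D$ continue analytically in $T$ and $s$, and (3.5) persists where $D\neq0$. We allow $s$ in $\mathcal S=\{s:\operatorname{dist}(s,[0,\infty))<1\}$. The kernel $K$ is real analytic and positive definite, so Gram's inequality gives $|\det K(t_a,t_b)|^2\le\prod_aK(t_a,\bar t_a)^2$. By Lemma 1(i), $K(t,\bar t)=O(e^{2|\operatorname{Im}t|})$ in the phase variable. For bounded $\xi$, $|\operatorname{Im}T|\le\frac34\log|T|$ and $|s|\le|T|^{1/8}$ we thus have the crude bound

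$$|G|+|D|\le\exp(C|T|^2).\tag{3.6}$$

## 4 Analysis of the Generating Function

Let $\Omega$ be a narrow sector $|T|>T_*$, $|\arg T|<\delta_1$, restricted at finite $n$ to $|y_T|<3/2$. On $\Omega$ we have $|T|\asymp\varrho(y_T)$ and

$$\ell(T):=\frac{d}{dT}\log y_T\asymp\frac1T .$$

A *symbol of order $m$* is an analytic function of $T\in\Omega$, $|\xi|<3/5$ and $1/4<|\Theta|<4$ which is $O(T^{-m})$. We shrink these domains slightly when needed. Then $\partial_T$ raises the order by one. We write $\langle\cdot\rangle$ for the constant term of the Laurent series in $\Theta$. In the end $\Theta$ takes the value

$$\Theta=\theta^2,\qquad \theta=T^{-\xi}e^{i(T-\alpha)} .\tag{4.1}$$

We call $T\in\Omega$ *admissible* if this value has modulus between $1/2$ and $2$. The admissible points form a strip around the curve $t\mapsto t-i\xi\log t$.

### 4.1 The Riemann–Hilbert problem

We use the following result on integrable operators [20]. Suppose that $Y(y)$ is analytic off $\Sigma$, tends to $I$ at infinity, is at most logarithmic at the end points, and satisfies

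$$(Y\Psi)_+=(Y\Psi)_-\begin{pmatrix}1&w\\0&1\end{pmatrix}\quad\text{on }\Sigma .\tag{4.2}$$

Then $D\ne0$, and $K^w$ is given by (2.2) with $\varphi$ replaced by $Y\varphi$.

Put $z=y/y_T$ and multiply $\Psi$ from the left by $y_T^{\sigma_3/4}$, so that $N$ now means $N(z)$. We use the discs $\mathcal D_0=\{|z-\frac14|<\frac34\}$ and $\mathcal D_1=\{|z-1|<\delta/2\}$, with $\delta$ small and $\delta_1\ll\delta$. In $\mathcal D_0$ we place $\Sigma$ on the real $z$-axis, and we continue the two branches of $\Psi$ up to that axis. Define

$$d=\frac{\sqrt z-1}{\sqrt z+1},\qquad \zeta=\vartheta-T,\qquad g=\frac{Td}{2\zeta},\qquad E=Ng^{\xi\sigma_3}\theta^{\sigma_3}.$$

In $\mathcal D_1$ the map $\zeta$ is conformal, and $g$ and $1/g$ are analytic and bounded. With the model solution $\Phi$ of the Appendix, set

$$\mathcal P=\begin{cases}Nd^{\xi\sigma_3}N^{-1}&\text{outside }\mathcal D_0\cup\mathcal D_1,\\ N(-d)^{\xi\sigma_3}N^{-1}e^{-i\pi\xi M}&\text{in }\mathcal D_0\setminus\mathcal D_1,\\ E\,\Phi(\zeta)\,\Psi^{-1}&\text{in }\mathcal D_1.\end{cases}$$

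Both $\log(\pm d)$ and $N\sigma_3N^{-1}$ are odd in $\sqrt z$. Their product is therefore analytic across the negative axis, at $z=\infty$ for the upper sign, and at $z=0$ for the lower sign. Since $e^{-i\pi\xi M}\Psi=\Psi e^{-i\pi\xi\sigma_3}$, the matrix $\mathcal P$ satisfies (4.2) in $\mathcal D_0\cup\mathcal D_1$ and has no other jump inside the three regions.

We seek $Y=\mathcal P(\infty)^{-1}R\,\mathcal P$ with $R(\infty)=I$. By (A.2), (A.3) and Lemma 1(i), the jumps of $R$ are, up to orientation,

$$N(-d)^{\xi\sigma_3}\big(N^{-1}e^{-i\pi\xi M}N\big)d^{-\xi\sigma_3}N^{-1}\quad\text{on }\partial\mathcal D_0\setminus\mathcal D_1,\tag{4.3}$$

$$E\hat H(\zeta)E^{-1}\cdot N(\pm d)^{\xi\sigma_3}\hat h^{-1}(\pm d)^{-\xi\sigma_3}N^{-1}\quad\text{on }\partial\mathcal D_1 .\tag{4.4}$$

The upper sign in (4.4) applies outside $\mathcal D_0$. The matrix (4.3) is $I+O(1/T)$ by Lemma 1(ii), because $d=e^{\pm i\pi}(-d)$ for $\pm\operatorname{Im}z>0$. The matrix (4.4) depends on $\theta$ only through $\Theta^{\pm1}$. If we treat $\Theta$ as an independent variable, both jumps are $I$ plus a symbol of order one, on a fixed contour. The Neumann series of this small norm problem shows that $R-I$ is a symbol of order one, uniformly in $\mathcal D_1$.

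In case (R) there is one more jump, on the part of $\Sigma$ outside $\mathcal D_0$. We place this part in the region of Lemma 1(iii). The jump is then exponentially close to $I$, in $L^2$ and $L^\infty$, and changes $R$ near $z=1$ by $O(e^{-c|T|})$. We omit it from all symbols and include its effect in the remainders.

For admissible $T$ we have thus constructed $Y$, and $D\ne0$. Put $V(u)=RE$, as a function of $u=\zeta$. In $\mathcal D_1$ the vector $Y\varphi$ equals $V\psi_\xi$ up to a constant unimodular factor. Hence

$$\hat K(u,v)=\frac{\sqrt{y'_{T+u}\,y'_{T+v}}}{y_{T+u}-y_{T+v}}\;\frac{\det\big(V(v)^{-1}V(u)\hat\psi_\xi(u),\hat\psi_\xi(v)\big)}{2\pi i}.\tag{4.5}$$

The first factor is

$$\frac1{u-v}\Big[1+\frac{\{y,T\}}{12}(u-v)^2+O\Big(\frac{(1+|s|)^3}{T^3}\Big)\Big],$$

where $\{y,T\}$ is the Schwarzian derivative of $y_T$. The second factor is determined by $\mathcal A=V^{-1}\partial_uV$. We have $\partial_uR=O(T^{-2})$ and $d=\tanh(\frac14\log z)$, so that $\partial_u\log g=\ell'/2\ell$ at $u=0$. This gives

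$$\mathcal A(u)=\mathcal A_1+O\Big(\frac{1+|u|}{T^2}\Big),\qquad \mathcal A_1=\frac{\xi\ell'}{2\ell}\sigma_3-\frac\ell4\begin{pmatrix}0&\tilde\Theta^{-1}\\ \tilde\Theta&0\end{pmatrix},\qquad\tilde\Theta=g(1)^{2\xi}\Theta .\tag{4.6}$$

At $\xi=0$ the solution is explicit, $V=N\hat h\,\theta^{\sigma_3}$. The mean of $\mathcal A$ is then its diagonal part:

$$\langle\mathcal A(u)\rangle\big|_{\xi=0}=i\,a(T+u)\,\sigma_3,\qquad a(T)=O(T^{-2}).\tag{4.7}$$

In case (H), (2.4) gives $a=-v_0T^{-2}+O(T^{-3})$.

### 4.2 The expansion

Write $\dot P_0=2P_0+sP_0'$ and

$$\gamma(T)=\frac{\ell^2}{32}+\frac{\{y,T\}}{24}.$$

**Proposition 3.** *Fix $L$. For admissible $T$, $s\in\mathcal S$ and $|s|\le|T|^{1/8}$,*

$$G=C_0(\xi)\,e^{2i\xi T}\ell^{\xi^2}\big[F(T,s,\xi,\Theta)+O_s(T^{-L})\big].\tag{4.8}$$

*Here $C_0$ is analytic and bounded uniformly in $n$, with $C_0(0)=1$. The function $F=O_s(1)$ is a symbol, and it is analytic in $s$. There are $F_0(s,\xi)$, even in $\xi$, and $A(T)=O(1/T)$ with $A'=a$, such that*

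$$\langle F\rangle=F_0+O_s(T^{-1}),\tag{4.9}$$

$$\partial_\xi\langle F\rangle\big|_{\xi=0}=2iA\,P_0-\frac{i\ell'}{2\ell}\dot P_0+O_s(T^{-2}),\tag{4.10}$$

$$\langle F\rangle\big|_{\xi=0}=P_0+a\dot P_0-\gamma\,(s^2P_0)''+O_s(T^{-3}).\tag{4.11}$$

*In case (H), moreover, $\langle F\rangle=\sum_{l<L}T^{-l}F_l(s,\xi)+O_s(T^{-L})$, where $F_l=O_s(1)$ and $F_l(s,-\xi)=(-1)^lF_l(s,\xi)$.*

*Proof. The determinant.* We insert (4.5) and (A.1) into (3.5). With $\mathbf g=(\Gamma(1+\xi),\Gamma(1-\xi))^{\rm T}$ this gives

$$\frac d{dT}\log D=2i\xi+\beta,\qquad \beta=\frac{\sin\pi\xi}{\pi}\det\big(\mathcal A(0)\mathbf g,\mathbf g\big).$$

The symbol $\beta$ has order one and vanishes at $\xi=0$. By (4.6) and (4.7),

$$\langle\beta\rangle=\xi^2\ell'/\ell+O(T^{-2}),\qquad\partial_\xi\langle\beta\rangle|_{\xi=0}=2ia.$$

Along (4.1) the total derivative is $\partial_T+(2i-2\xi/T)\Theta\partial_\Theta$. Applying $(2i\Theta\partial_\Theta)^{-1}$ to a symbol of mean zero gives a primitive, up to a symbol of mean zero and of one order higher. Iterating, we find a symbol $Z_1$ of order one and mean zero whose total derivative is $\beta-\langle\beta\rangle+O(T^{-L-1})$. Put

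$$Z=Z_1+\int_{T_1}^T\big(\langle\beta\rangle-\xi^2\ell'/\ell\big)\,dT,$$

where $T_1=\infty$ in case (H) and $y_{T_1}=1$ at finite $n$. This symbol has order one and vanishes at $\xi=0$. Also $\partial_\xi\langle Z\rangle|_{\xi=0}=2iA$ with $A'=a$. Integration along the admissible strip gives

$$D=C_0(\xi)\,e^{2i\xi T}\ell^{\xi^2}e^{Z}\big(1+O(T^{-L})\big).\tag{4.12}$$

We fix $C_0$ by requiring equality at $T=T_1-i\xi\log T_1$, as a limit in case (H). Then $C_0$ is analytic and $C_0(0)=1$. Evaluating (4.12) at $|T|\approx2T_*$ and using (3.6) bounds $C_0$ uniformly in $n$.

*The gap.* Set $F=e^Z\mathcal J_s[\hat K]$ and $F_0=\mathcal J_s[K_\xi]$, with $K_\xi$ from the Appendix. By (4.5), $\hat K-K_\xi=O((1+|s|)^{6/5}/T)$. Lemma 4 now gives (4.8) and (4.9). Together with Cauchy's estimate, it also allows us to expand $\mathcal J_s$ in this difference to any order, with remainders of type $O_s$.

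For a $2\times2$ matrix $B$ let $S_B(u,v)=\det(B\psi_0(u),\psi_0(v))/2\pi i$. This kernel has rank at most two, and its $2\times2$ minors are proportional to $\det B$. The part of $\mathcal J_s[S+S_B]$ that is quadratic in $B$ is therefore $\mathcal E_2(s)\det B$, for some function $\mathcal E_2$. Let $\mathcal E_1(s)$ be the derivative of $\mathcal J_s$ at $S$ in the direction $(u-v)^2S$.

Two deformations determine these functions. The kernel

$$e^{t(u-v)}S=S+tS_I+\tfrac12t^2(u-v)^2S+\dots$$

has the same $\mathcal J_s$ as $S$, so $\mathcal E_2+\frac12\mathcal E_1=0$. The dilated kernel

$$\frac{\sin((1+t)(u-v))}{\pi(u-v)}=S+tS_{i\sigma_3}-\tfrac12t^2(u-v)^2S+\dots$$

has $\mathcal J_s=(1+t)^2P_0((1+t)s)$. Hence the derivative in the direction $S_{i\sigma_3}$ is $\dot P_0$, and $\mathcal E_2-\frac12\mathcal E_1=\frac12(s^2P_0)''$. We conclude that

$$\mathcal E_2=\tfrac14(s^2P_0)'',\qquad\mathcal E_1=-\tfrac12(s^2P_0)''.$$

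The second identity is equivalent to the unitary case of the relation in [10].

At order $1/T$ the mean of $F$ involves only $\langle Z\rangle$ and $\langle\mathcal A_1\rangle=(\xi\ell'/2\ell)\sigma_3$. Both vanish at $\xi=0$, and (4.10) follows. At $\xi=0$ we have $\mathcal A_1^2=\ell^2/16$ and $\det\mathcal A_1=-\ell^2/16$. Up to terms of order $T^{-3}$,

$$\hat K=S+S_{\mathcal A_1}+S_{B(u,v)}+\Big(\frac{\ell^2}{32}+\frac{\{y,T\}}{12}\Big)(u-v)^2S,\qquad B(u,v)=\frac1{u-v}\int_v^u(\mathcal A-\mathcal A_1).$$

Here $B$ has order two, $\langle\mathcal A_1\rangle=0$, and $\langle B\rangle=ia\sigma_3$ to this accuracy. Therefore

$$\langle F\rangle=P_0+a\dot P_0-\frac{\ell^2}{16}\mathcal E_2+\Big(\frac{\ell^2}{32}+\frac{\{y,T\}}{12}\Big)\mathcal E_1+O_s(T^{-3}),$$

which is (4.11).

*Case (H).* Here $\vartheta=T\sqrt z$, the function $g$ does not depend on $T$, and $N^{-1}MN\sim\mp\hat h\sigma_3\hat h^{-1}$. The jumps (4.3) and (4.4) have complete expansions in $1/T$. The same then holds for $R$, $\hat K$ and $\beta$, and for $Z$ and $F$ up to order $L$.

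Consider the formal substitution $(T,\xi,\theta,u)\to(-T,-\xi,1/\theta,-u)$, which fixes $z$. By (2.4) and (A.4) it conjugates $\hat h$ and $\hat H$ by $\sigma_1$. Since $N\sigma_1=\sigma_3N$, it conjugates the jumps, and hence $R$, by $\sigma_3$. Thus $V\to\sigma_3V\sigma_1$ and $\hat\psi_\xi\to\sigma_1\hat\psi_\xi$. Both factors in (4.5) change sign, so $\hat K$ is invariant. Likewise $\beta$ and the total derivative both change sign, so $Z$ is invariant. This proves the parity of $F_l$. The evenness of $F_0$ follows in all cases from (A.4). $\square$

## 5 Asymptotic Analysis of the $k$th Spacing

### 5.1 Extracting the index

Let $r\le T_0^{1/9}$, and insert (3.4) into (3.2). For each $\xi\in[-\frac12,\frac12]$ we shift $\mathcal I$ to $\mathcal I-i\xi\log T_0$. On the vertical ends $|\chi|\le\exp(-\frac12T_0^{L'/4})$, so these are negligible by (3.6) if $L'>8$. The shifted segment is admissible, and on it $s(r,T)\in\mathcal S$ and $|e^{2i\xi T}|\le T_0^{1/2}$. Proposition 3 therefore applies, and we use it with a sufficiently large order.

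The $l$th Laurent term of $F$ carries the oscillating factor $e^{2i(\xi+l)\operatorname{Re}T}$. For $l\ne0$ we have $|\xi+l|\ge\frac12$. Each integration by parts in $T$ then gains a factor $1/\Lambda$, up to powers of $|l|$ and $1+r$. The Laurent coefficients decay geometrically, so these terms sum to $O_r(T_0^{-L})$.

For $l=0$ we shift the contour back and obtain

$$P(r)=\int_{-1/2}^{1/2}d\xi\int_{\mathcal I}dT\,\chi(T)\,e^{2i\xi(T-T_0)}\,\mathcal B(T,\xi)+O_r(T_0^{-L}),$$

$$\mathcal B=\tilde C(\xi)\,\ell^{\xi^2}\,\langle F\rangle(T,s(r,T),\xi)\,\partial_rs,\qquad\tilde C(\xi)=C_0(\xi)\,e^{2i\xi(T_0-\pi j)} .$$

By Cauchy's estimate, $\partial_T^m\mathcal B=O_r(T_0^{1-m})$ for $T\in\mathcal I$ and complex $\xi$ in its disc. We replace $\mathcal B$ by a Taylor polynomial in $t=T-T_0$ of high degree, and extend the $t$-integral to $\mathbb R$.

The Fourier transform of $t^m\chi$ is $\Lambda^{m+1}$ times a fixed Schwartz function of $\Lambda\xi$. We may therefore also replace each coefficient by its Taylor polynomial in $\xi$, and extend the $\xi$-integral to $\mathbb R$. Both steps cost $O_r(T_0^{-L})$ if the degrees are large enough. For $m'<2L'$,

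$$\int d\xi\;\xi^{m'}\int dt\;t^m\chi\,e^{2i\xi t}=\pi\,(i/2)^m\,m!\,\delta_{mm'} .$$

Taking $L'$ larger than these degrees, we arrive at

$$P(r)=\pi\sum_{m=0}^{L}\frac1{m!}\Big(\frac i2\,\partial_T\partial_\xi\Big)^m\mathcal B\,\Big|_{T=T_0,\ \xi=0}+O_r(T_0^{-L}).\tag{5.1}$$

We could truncate the sum because its $m$th term is $O_r(T_0^{-m}(\log T_0)^{m/2})$.

Formula (5.1) also controls $r>T_0^{1/9}$. In case (H), Lemma 2 gives $P(r)=O_r(T_0^{-L})$ there. At finite $n$ the density (2.1) is log-concave, and so is $P$ by Prékopa's theorem. This property of gaps is used by Johnston [21]. By (5.1), $P(\pi)\ge c$, and $P(r)=O_r(1)$ at $r=T_0^{1/9}$. Log-concavity extends the latter bound to all larger $r$, where it again implies $P(r)=O_r(T_0^{-L})$. The main terms below are equally small in this range, so the expansions below hold for all $r\ge0$.

We first evaluate (5.1) with $s(r,T)$ replaced by $r$. By (4.9)–(4.11), the terms $m=0,1,2$ of the sum are, up to $O_r(T_0^{-3})$,

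$$P_0+a\dot P_0-\gamma(r^2P_0)'',\qquad -aP_0+\tfrac14(\log\ell)''\dot P_0,\qquad-\tfrac14(\log\ell)''P_0 .$$

The terms $m\ge3$ are $O_r(T_0^{-3})$. For $m=3$ this is because $\log\ell$ enters at most linearly, and multiplies a function that is independent of $T$ to leading order. Since $\dot P_0-P_0=(rP_0)'$, the sum is

$$P_0+\Big(a+\tfrac14(\log\ell)''\Big)(rP_0)'-\gamma\,(r^2P_0)''+O_r(T_0^{-3}).\tag{5.2}$$

### 5.2 The hard edge

Let $p_k(s)$ be the density of $(x_{k+1}-x_k)/\pi$ in case (H). It is the limiting spacing of [1], whose variable is $\sigma=\pi s/2$ and whose masses are $\mu_f/2$.

Here $s=r$, $\ell=2/T$ and $\gamma=1/(16T^2)$, so (5.2) applies directly. Differentiating (4.12) at $\xi=0$ and using (2.5) gives $C_0'(0)=-i\pi(\nu+N_{\rm f})$. Our choice $T_0=\pi\kappa$ thus makes $\tilde C'(0)=0$.

Insert the series for $\langle F\rangle$ into (5.1). The term with indices $(m,l)$ is a constant times

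$$\partial_\xi^m\Big[\tilde C(\xi)\,2^{\xi^2}F_l(r,\xi)\;\partial_T^m\,T^{-l-\xi^2}\Big]_{\xi=0,\ T=T_0}.$$

This is $T_0^{-m-l}$ times a polynomial in $\log T_0$. Unless $m=l=0$, the bracket vanishes at $\xi=0$ to order at least $2-l$. Indeed, for $l=0$ the $T$-derivative produces a factor $\xi^2$, and $F_1$ is odd. Each logarithm costs a further factor $\xi^2$, so the degree is at most $(m+l)/2-1$.

If $m+l$ is odd, only the odd part of $\tilde C$ contributes, by the parity of $F_l$. This part is $O(\xi^3)$, which forces $m+l\ge5$. For $N_{\rm f}=0$ and imaginary $\xi$, [14, Theorem 1.1] states that

$$D\sim e^{2i\xi T-i\pi\nu\xi}(4T)^{-\xi^2}G_{\rm B}(1+\xi)G_{\rm B}(1-\xi),$$

with the Barnes function $G_{\rm B}$. In this case $\tilde C$ is even, and all odd orders vanish. We have proved our first main result.

**Theorem 1.** *Fix $\nu\in\mathbb N_0$, $N_{\rm f}\ge0$ and the masses $\mu_f>0$. With $W$ from (2.3), put*

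$$\kappa=k+\frac{\nu+N_{\rm f}}2,\qquad b=\frac{3-4\nu^2}8-\frac{W'(1)}{W(1)} .$$

*For every $L\ge3$, as $k\to\infty$ and uniformly in $s\ge0$,*

$$p_k(s)=p(s)+\sum_{m=2}^{L-1}\frac{Q_m(s,\log\kappa)}{\kappa^m}+O\Big(\frac{(\log\kappa)^{L/2-1}}{\kappa^L}\,e^{-cs}\Big).$$

*Each $Q_m$ is a polynomial in $\log\kappa$ of degree at most $m/2-1$, with coefficients $O(e^{-cs})$. We have*

$$\pi^2Q_2=b\,(sp)'-\tfrac1{16}(s^2p)'',\qquad Q_3=0,$$

*and for $N_{\rm f}=0$ every $Q_m$ with odd $m$ vanishes. In particular the mean is $1-b/(\pi\kappa)^2+O(\kappa^{-4}\log\kappa)$, and*

$$\bar p_k(s)=p(s)-\frac{(s^2p(s))''}{16\pi^2\kappa^2}+O\Big(\frac{\log\kappa}{\kappa^4}\,e^{-cs}\Big).\tag{5.3}$$

The last two statements use $\int s(sp)'ds=-1$ and $\int s(s^2p)''ds=0$. Rescaling to unit mean removes the term $(sp)'$.

The function $(s^2p)''$ does not vanish identically. So $k^{-2}$ is the exact rate, both in the supremum norm and in total variation. The masses do not enter the correction in (5.3), and $\nu$ and $N_{\rm f}$ enter only through $\kappa$.

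As a numerical check, take $k=1$ and $\nu=N_{\rm f}=0$. In the units of [1], our two terms give the mean spacing $\frac\pi2(1-\frac3{8\pi^2})\approx1.511$. The value computed there is $1.509$.

### 5.3 Finite matrix dimension and the soft edge

At finite $n$ we must add the effect of $s(r,T)\ne r$. By (3.1), (4.9) and (4.11), the change in $\mathcal B$ is

$$\tilde C(\xi)\,\ell^{\xi^2}\Big[\eta F_0(\eta r,\xi)-F_0(r,\xi)+O_r\Big(\frac{\varepsilon|\xi|}{T_0}+\frac{\varepsilon}{T_0^2}\Big)\Big].$$

We have $\eta(T_0)=1$, $\eta^{(m)}=O(\varepsilon T_0^{-m})$ and $\log\ell=-\log T_0+O(1)$. Up to $O_r(\varepsilon T_0^{-2})$, only the terms $m=1,2$ of (5.1) contribute. They give

$$\frac i2\tilde C'(0)\,\eta'\,(rP_0)'+\frac{\log T_0}4\Big[\eta'^2(r^2P_0)''+(\eta''-2\eta'^2)(rP_0)'\Big].$$

Together with (5.2),

$$\frac{P}{\pi}=P_0+a_0(rP_0)'+\Big(\frac{\eta'^2}4\log T_0-\gamma\Big)(r^2P_0)''+O_r\big(T_0^{-3}+\varepsilon T_0^{-2}\big),\tag{5.4}$$

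where $a_0=O(\varepsilon/T_0+T_0^{-2})$. Rescaling to unit mean removes the term with $a_0$. The quadratic terms produced by this rescaling lie within the remainder.

It remains to evaluate the coefficients. Write $X(T_0)=2\sqrt n\sin\phi$. In both cases $|dT/d\phi|=4n\cos^2\phi+\nu$, and $n\cos^3\phi\asymp n-k$. Hence

$$\eta'^2=\tan^2\phi\,\frac{(4n\cos^2\phi-\nu)^2}{(4n\cos^2\phi+\nu)^4}=\frac{\sin^2\phi}{16n^2\cos^6\phi}\Big(1+O\Big(\frac1{n-k}\Big)\Big)=O\big((n-k)^{-2}\big).$$

Dropping $\nu$ from the equation $\vartheta=T_0$ for $\phi$ causes the same relative error.

In case (L) we have $\varepsilon T_0^{-2}=n^{-2}$. Also $y_T=(T/(4n+\nu))^2(1+O(T^2/n^2))$, so $\gamma=1/(16\pi^2k^2)+O(n^{-2})$. In case (R) both $\gamma$ and $k^{-2}$ are $O((n-k)^{-2})$. In both cases $\log T_0=\log\min(k,n-k)+O(1)$. This gives our second main result.

**Theorem 2.** *Let $N_{\rm f}=0$ and fix $\nu\in\mathbb N_0$. Let $\bar p_{k,n}$ be the density of $x_{k+1}-x_k$ in (2.1), rescaled to unit mean. Define $\phi\in(0,\pi/2)$ by $2\phi+\sin2\phi=\pi k/n$, and put $k_*=\min(k,n-k)$. There is a $k_0$ such that, uniformly in $n$, $k$ with $k_*\ge k_0$ and in $s\ge0$,*

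$$\bar p_{k,n}(s)=p(s)+\Big[\frac{\sin^2\phi\,\log k_*}{64\,n^2\cos^6\phi}-\frac1{16\pi^2k^2}\Big](s^2p(s))''+O\Big(\Big[\frac1{k^3}+\frac1{(n-k)^2}\Big]e^{-cs}\Big).$$

If $k/n$ stays in a compact subset of $(0,1)$, the logarithmic term dominates. The exact rate in the bulk is thus $n^{-2}\log n$. The bracket changes sign at $k$ of order $n(\log n)^{-1/4}$.

**Corollary.** *Let $\bar p_k^{\rm Airy}$ be the density of the spacing between the $k$th and $(k+1)$st largest point of the Airy process, rescaled to unit mean. For large $k$ and almost every $s\ge0$,*

$$\bar p_k^{\rm Airy}(s)=p(s)+\frac{\log k}{36\pi^2k^2}\,(s^2p(s))''+O\big(k^{-2}e^{-cs}\big).$$

*Proof.* Apply Theorem 2 to the index $n-k$ and let $n\to\infty$. Then $n\cos^3\phi\to3\pi k/4$, and the bracket tends to $\log k/(36\pi^2k^2)$. After soft edge scaling, the spacing converges in law to the Airy spacing [22].

The normalised densities are bounded by $Ce^{-cs}$. So the scaled means stay bounded, the scaled spacings are uniformly integrable, and the means converge too. The normalised laws therefore converge weakly, and the two-sided bounds on their densities pass to the limit. $\square$

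## 6 Conclusion

In all the regimes studied here, the $k$th spacing at unit mean deviates from the bulk law by a multiple of the same function $(s^2p)''$. Since $\int s^2(s^2p)''ds>0$, the sign of this multiple decides whether the variance is larger or smaller than in the bulk.

At the hard edge the multiple is negative, and the small constant $1/(16\pi^2)$ accounts for the closeness observed in [1]. In the bulk and towards the soft edge it is positive. There the position of the gap fluctuates with a logarithmic variance, and the slope of the level density converts this into a fluctuation of the local scale. The two signs agree with the stiffer and softer spacings seen in the simulations of [1].

Our estimates are not uniform in $\nu$, and flavours are included only in the hard edge limit. The orthogonal and symplectic ensembles remain open.

## Appendix. The Sine-Kernel with a Jump

The following is the model solution of [12], adapted to our normalisation. With Tricomi's function $U$, put

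$$H_+=e^{i\pi\xi/2+i\zeta}\begin{pmatrix}U(-\xi,1,-2i\zeta)\\[2pt]-\frac{\Gamma(1-\xi)}{\Gamma(\xi)}U(1-\xi,1,-2i\zeta)\end{pmatrix},\qquad H_-=e^{i\pi\xi/2-i\zeta}\begin{pmatrix}-\frac{\Gamma(1+\xi)}{\Gamma(-\xi)}U(1+\xi,1,2i\zeta)\\[2pt]U(\xi,1,2i\zeta)\end{pmatrix},$$

$$\psi_\xi(\zeta)=e^{-i\pi\xi/2}\begin{pmatrix}\Gamma(1+\xi)\,e^{i\zeta}\,{}_1F_1(-\xi;1;-2i\zeta)\\ \Gamma(1-\xi)\,e^{-i\zeta}\,{}_1F_1(\xi;1;2i\zeta)\end{pmatrix}.\tag{A.1}$$

We continue $H_+$ from the upper and $H_-$ from the lower half plane. By the connection formula [17, (13.2.41)], $H_++H_-$ equals $\psi_\xi$ on the right and $w\psi_\xi$ on the left of the origin.

Set $\Phi=(\psi_\xi,\pm H_\pm)$ for $\pm\operatorname{Im}z>0$. It has the jump (4.2) on the left, the jump of $\Psi$ on the right, and a logarithmic singularity at $0$. Comparing columns gives

$$\Phi\Psi^{-1}=(H_+,H_-)(h_+,h_-)^{-1}\cdot\begin{cases}I&\text{on the right},\\ e^{-i\pi\xi}e^{-i\pi\xi M}&\text{on the left}.\end{cases}\tag{A.2}$$

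For $|\arg(\pm\zeta)|\le3\pi/4$ and $|\xi|\le3/5$, the expansion of $U$ [17, (13.7.3)] gives

$$(H_+,H_-)=\hat H(\zeta)\,(\pm2\zeta)^{\xi\sigma_3}e^{i\zeta\sigma_3}\cdot\begin{cases}1&\text{for }+,\\ e^{i\pi\xi}&\text{for }-.\end{cases}\tag{A.3}$$

Here $\hat H=I+O(1/\zeta)$ has the same complete series in both sectors. Liouville's theorem gives $\det\Phi=-1$.

Let $\hat\psi_\xi$ be $e^{i\pi\xi}\psi_\xi$ on the left half of $[-s/2,s/2]$ and $\psi_\xi$ on the right half. The formulas above are symmetric under a joint change of sign of the argument and of $\xi$:

$$\hat\psi_{-\xi}(-u)=\sigma_1\hat\psi_\xi(u),\qquad \hat H(-\zeta;-\xi)\sim\sigma_1\hat H(\zeta;\xi)\sigma_1 .\tag{A.4}$$

Finally, put $K_\xi(u,v)=\det(\hat\psi_\xi(u),\hat\psi_\xi(v))/2\pi i(u-v)$, so that $K_0=S$.

**Lemma 4.** *For $|\xi|\le3/5$, $s\in\mathcal S$ and any kernel $\Delta$ with $\sup|\Delta|\le(1+|s|)^{-1}$, we have $|\mathcal J_s[K_\xi+\Delta]|\le Ce^{-c|s|}$.*

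*Proof.* By (A.3), $\hat\psi_\xi(u)=\hat H(u)(\pm2u)^{\xi\sigma_3}\psi_0(u)$ for large $u$ on the segment. For large $u$ and $v$,

$$\hat H(v)^{-1}\hat H(u)=I+O\Big(\frac{|u-v|}{|uv|}\Big),\qquad\Big|\frac uv\Big|^{\pm\xi}-1=O\Big(\frac{|u-v|}{|uv|^{2/5}}\Big).$$

If $v$ is bounded, then $K_\xi=O((1+|u|)^{-2/5})$. In all cases, therefore,

$$K_\xi-S=O\big((1+|u|)^{-2/5}(1+|v|)^{-2/5}\big).$$

The quantity $\mathcal J_s$ is the coefficient of $t_1t_2$ in the Fredholm determinant for the measure $du-t_1\delta_{-s/2}-t_2\delta_{s/2}$. Take $|t_1|=|t_2|=1$ and apply Carleman's inequality

$$|\det(1-B)|\le\exp\big(-\operatorname{Re}\operatorname{tr}B+\tfrac12\|B\|_2^2\big),$$

where the trace is the integral over the diagonal.

The kernel $S$ has trace $s/\pi+O(1)$ and Hilbert–Schmidt norm at most $\sqrt{|s|/\pi}+O(1)$. For real $s$ the norm bound follows from Plancherel's theorem. The imaginary part of $s$ changes $S$ only by $O(1/(1+|s|))$. The kernel $K_\xi-S+\Delta$ has trace and Hilbert–Schmidt norm $O(1+|s|^{1/5})$. The exponent is thus at most $-|s|/2\pi+O(1+|s|^{7/10})$. $\square$
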